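# A short proof of the semi-algebraic description of binary tree models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the description, due to Zwiernik and Smith, of the binary general Markov model on a trivalent tree by equations and inequalities. The equations make the moments of order at most three determine the distribution. The inequalities say that one $2\times2$ table on each edge is nonnegative. The proof needs no tree cumulants, complex parameters or results on phylogenetic ideals. The original statement is false for some distributions with vanishing covariances. We give a counterexample and prove the theorem, on the whole probability simplex, with the necessary and sufficient correction.

*Key words and phrases.* General Markov model, hidden variables, central moments, inequality constraints, phylogenetic invariants.

## 1. Introduction

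A Markov process on a tree is easy to describe when all its variables are observed. When only the leaves are observed, their distribution is subject both to polynomial equations, the phylogenetic invariants, and to inequalities. For binary variables on a trivalent tree the equations were found by Allman and Rhodes [1]. Zwiernik and Smith [12, Theorem 11] added three families of inequalities in the moments of order at most three, and asserted that the resulting conditions (C1)–(C4) characterize the model. Our purpose is to give a simple proof of this description. One correction is unavoidable.

**Example 1.** For $n\ge4$ consider the strictly positive distribution
$$p_\alpha=2^{-n}\left(1+\tfrac12(-1)^{\alpha_1+\dots+\alpha_n}\right),\qquad \alpha\in\{0,1\}^n .$$
Every flattening of this table is a sum of two matrices of rank one, so the equations (C1) hold. Any three of the variables are independent, so each inequality in (C2)–(C4) reads $0\le0$. Now $X_1$ is uncorrelated with every other variable, but it is not independent of $(X_2,\dots,X_n)$. We show in Section 5 that this never happens in the model. Hence Theorem 11 of [12], read literally, is false for every $n\geq4$.

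The missing condition, (C5) below, says that if no correlation crosses an edge then the leaves on its two sides are independent. It is vacuous when the covariances are nonzero. We prove that (C1)–(C5) characterize the model, and so obtain the original assertion for every distribution for which it is true. The journal version [13, Theorem 4.7] has a revised statement, and we claim no priority for the need for a correction (see Section 6).

The proof in [12] constructs tree cumulants by Möbius inversion, parametrizes all of them, invokes the theorem of [1], and then examines complex preimages case by case. The proof in [13, Appendix C] builds on the tree cumulants of [14]; see also the account in [11, Chapters 6 and 7]. Klaere and Liebscher [7] treat three and four leaves by direct computation. Allman, Rhodes and Taylor [3] obtain different inequalities, valid for any number of states when the parameters are nonsingular. They first find complex parameters from a classification of tensor orbits, and then test positivity with quadratic forms. Star trees are treated in [2].

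Our proof avoids the step these approaches share, of solving for parameters that reproduce the whole table. We build a Markov process that matches only the moments of order at most three. A single recursion, equation (7), then shows that it matches all the others. Every degenerate case is handled by cutting one edge.

Several ingredients are known. The solution for three leaves goes back to Lazarsfeld and Henry [8], and recovering a process from triples of leaves is the method of Pearl and Tarsi [9] and Chang [5]. We recall the correlation and skewness coordinates of Section 3, including the bound in Lemma 5, from Zwiernik and Smith [14] and from [11]. Lemma 9 is a moment form of [12, Proposition 16], and for four leaves it gives the invariants of [7, Proposition 11]. We prove all of these facts as we need them.

Section 2 defines the model and states the theorem. Section 3 interprets the inequalities, and Section 4 draws the consequences of the equations. The two are combined in Section 5, and Section 6 contains some closing remarks.

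## 2. Markov models on trees

### 2.1. Trees and processes

Let $T=(V,E)$ be a tree with leaf set $[n]$ whose inner nodes have degree at most three. Deleting an edge divides the leaves into an *edge split* $A|B$. We write $ij|kl$ if $i,j,k,l$ are distinct leaves and some edge separates $i,j$ from $k,l$. The *branches* at a node $v$ are the components of $T-v$. The *median* $m(i,j,k)$ of three distinct leaves is the node at which they lie in three different branches. The subtree spanned by a set $A$ of leaves is denoted by $T(A)$.

A *Markov process* on $T$ is a family $(Y_v)_{v\in V}$ of $\{0,1\}$-valued variables generated from a distribution at a root and a stochastic matrix on each edge, directed away from the root. Zero probabilities are allowed. Given $Y_v$, the branches at $v$ are independent. The *general Markov model* $\mathcal M_T$ is the set of distributions of $X=(Y_1,\dots,Y_n)$.

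By Bayes' rule the root can be moved across any edge. A node of degree two can be suppressed by multiplying two matrices, and restored by inserting the identity matrix. Neither operation changes $\mathcal M_T$ or the set of edge splits.

### 2.2. Central moments

For any distribution $P$ of $X$ on $\{0,1\}^n$ put
$$\lambda_i=\mathbb EX_i,\quad \bar\mu_i=1-2\lambda_i,\quad \sigma_i=\sqrt{\lambda_i(1-\lambda_i)},\quad U_I=\prod_{i\in I}(X_i-\lambda_i),\quad \mu_I=\mathbb EU_I .$$
The products $U_I$, $I\subseteq[n]$, span the functions on $\{0,1\}^n$. Hence the means and the central moments determine $P$. We write
$$D_{ijk}=\mu_{ijk}^2+4\mu_{ij}\mu_{ik}\mu_{jk}. \tag{1}$$
This is the hyperdeterminant $\operatorname{Det}P^{ijk}$ of the three-way margin, which is the notation of [12]. Indeed, passing to central moments acts on each index by a matrix of determinant one. This preserves the hyperdeterminant [6, Chapter 14], and since $\mu_\emptyset=1$ and $\mu_i=0$, only the two terms in (1) remain.

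### 2.3. The main theorem

**Definition 2.** The *flattening* of $P$ along an edge split $A|B$ is the matrix $[\mathbb P(X_A=\alpha,X_B=\beta)]_{\alpha,\beta}$. The split, and its edge, are *null* if $\mu_{ij}=0$ for all $i\in A$ and $j\in B$.

Throughout, a formula containing $\pm$ and $\mp$ stands for two formulas, one with the upper signs and one with the lower signs.

**Theorem 3.** *A probability distribution $P$ on $\{0,1\}^n$ lies in $\mathcal M_T$ if and only if the following conditions hold.*

**(C1)** *Every edge flattening has rank at most two, that is, its $3\times3$ minors vanish.*

**(C2)** *For all distinct $i,j,k$ we have $\mu_{ij}\mu_{ik}\mu_{jk}\ge0$ and*
$$\mu_{ij}^2\mu_{ik}^2+\mu_{ij}^2\mu_{jk}^2+\mu_{ik}^2\mu_{jk}^2\le D_{ijk}\le\min\{\mu_{ij}^2,\mu_{ik}^2,\mu_{jk}^2\}.$$

**(C3)** *For all distinct $i,j,k$,*
$$D_{ijk}\le\big((1\pm\bar\mu_i)\mu_{jk}\mp\mu_{ijk}\big)^2 .$$

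**(C4)** *Whenever $ij|kl$,*
$$(2\mu_{ik}\mu_{jl})^2\le\Big(\sqrt{\mu_{jl}^2D_{ijk}}\pm\mu_{jl}\mu_{ijk}\Big)\Big(\sqrt{D_{ikl}}\mp\mu_{ikl}\Big).$$

**(C5)** *If an edge split $A|B$ is null, then $X_A$ and $X_B$ are independent.*

Conditions (C1)–(C4) are those of [12, Theorem 11]. Condition (C5) asks that the flattening along a null edge have rank one, so it is also semi-algebraic. It is automatic for $n=2$. For $n=3$ it follows from (C2), which forces $\mu_{123}=0$ when a covariance vanishes.

**Remark 4.** Relabelling a leaf, that is, replacing $X_i$ by $1-X_i$, preserves $\mathcal M_T$. It changes the signs of $\bar\mu_i$ and of the $\mu_I$ with $i\in I$. It therefore preserves (1), (C1), (C2) and (C5), and it fixes or exchanges the two inequalities in each instance of (C3) and (C4). So we may relabel states freely.

## 3. Correlations and the inequalities

### 3.1. Standardized variables

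Let $Y$ be a nonconstant binary variable with mean $\lambda$ and standard deviation $\sigma$. Call $t=\sqrt{(1-\lambda)/\lambda}$ its *parameter*. Thus $\lambda=1/(1+t^2)$, and every $t>0$ occurs. The standardized variable $Z=(Y-\lambda)/\sigma$ takes the values $t$ and $-1/t$, so $Z^2=1+(t-t^{-1})Z$. With $\bar\mu=1-2\lambda$ we have
$$\mathbb EZ^3=t-t^{-1},\qquad 1\pm\bar\mu=2\sigma t^{\pm1}. \tag{2}$$

**Lemma 5.** *Let $t,t',\rho>0$. There is a pair of binary variables with parameters $t,t'$ and correlation $\rho$ if and only if $\rho\le\min\{t/t',t'/t\}$.*

*Proof.* Let $\pi,\pi'$ be the laws of the standardized variables. The functions $1,z,z',zz'$ form an orthonormal basis with respect to $\pi\otimes\pi'$ (as in Bahadur's expansion [4]). So the only real table with these margins and with $\mathbb EZZ'=\rho$ is
$$\pi(z)\pi'(z')(1+\rho zz').$$
The negative values of $zz'$ are $-t/t'$ and $-t'/t$, so the table is nonnegative exactly under the stated bound. $\square$

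**Definition 6.** A *weighting* of $T$ consists of positive numbers $t_v$, $v\in V$, and $\rho_e$, $e\in E$. Let $\rho_{uv}$ be the product of the $\rho_e$ along the path from $u$ to $v$. The weighting *represents* $P$ if, for all distinct leaves $i,j,k$ and $v=m(i,j,k)$,
$$\lambda_i=\frac1{1+t_i^2},\qquad \mu_{ij}=\sigma_i\sigma_j\rho_{ij},\qquad \mu_{ijk}=\sigma_i\sigma_j\sigma_k\,\rho_{iv}\rho_{jv}\rho_{kv}\,(t_v-t_v^{-1}). \tag{3}$$
A pair of nodes $u,v$ is *feasible* if $\rho_{uv}\le\min\{t_u/t_v,\,t_v/t_u\}$.

**Lemma 7.** *Consider a Markov process with no constant variable. Let $t_v$ be the parameter of $Y_v$, and let $\rho_e$ be the correlation across $e$, of any sign. Then the correlation of $Y_u$ and $Y_v$ is the path product $\rho_{uv}$, and the leaf distribution satisfies (3).*

*Proof.* Every function of a binary variable is affine, so $\mathbb E(Z_u\mid Z_v)=\rho_{uv}Z_v$ for adjacent $u,v$. Along a path the process is a Markov chain, so the same holds for all $u,v$. Hence $\mathbb EZ_uZ_v=\rho_{uv}$. Conditioning on $Z_v$ for $v=m(i,j,k)$ gives $\mathbb EZ_iZ_jZ_k=\rho_{iv}\rho_{jv}\rho_{kv}\,\mathbb EZ_v^3$. Now use (2). $\square$

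### 3.2. The meaning of the inequalities

In these coordinates (C3) and (C4) become the same condition.

**Proposition 8.** *Suppose that a weighting represents $P$.*

(a) *The two inequalities (C3) for $i,j,k$ hold if and only if the pair $i,\ m(i,j,k)$ is feasible.*

(b) *The two inequalities (C4) for $ij|kl$ hold if and only if the pair $m(i,j,k),\ m(i,k,l)$ is feasible.*

(c) *Condition (C3) implies (C2).*

*Proof.* Fix a triple with median $v$. Write $t=t_v$ and $c_i=\sigma_i\rho_{iv}$, and define $c_j,c_k$ likewise. By (3), $\mu_{ij}=c_ic_j$, similarly for the other two pairs, and $\mu_{ijk}=c_ic_jc_k(t-t^{-1})$. Therefore
$$\sqrt{D_{ijk}}=c_ic_jc_k(t+t^{-1}),\qquad \sqrt{D_{ijk}}\pm\mu_{ijk}=2c_ic_jc_k\,t^{\pm1}. \tag{4}$$

(a) Factoring a difference of squares and using (2) and (4), we get
$$\big((1\pm\bar\mu_i)\mu_{jk}\mp\mu_{ijk}\big)^2-D_{ijk}=4\mu_{jk}^2\,\big(\sigma_it_i^{\pm1}-c_it^{\pm1}\big)\big(\sigma_it_i^{\pm1}+c_it^{\mp1}\big).$$
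This is nonnegative exactly when $c_it^{\pm1}\le\sigma_it_i^{\pm1}$, that is, when $\rho_{iv}\le(t_i/t_v)^{\pm1}$.

(c) The bounds just found read $c_it\le1-\lambda_i$ and $c_it^{-1}\le\lambda_i$. Their sum is $c_i(t+t^{-1})\le1$. This gives $\sqrt{D_{ijk}}\le\mu_{jk}$ by (4), and also $c_i\le\frac12$. The same holds with $i,j,k$ permuted, which proves the upper bound in (C2). The lower bound is
$$(c_ic_jc_k)^2(c_i^2+c_j^2+c_k^2)\le(c_ic_jc_k)^2\le D_{ijk}.$$
The product of the three covariances is positive by (3).

(b) Now let $u=m(i,j,k)$, $v=m(i,k,l)$ and $\rho=\rho_{uv}$. A path from $i$ or $j$ to $k$ or $l$ passes through $u$ and then $v$. Put
$$b_i=\sigma_i\rho_{iu},\quad b_j=\sigma_j\rho_{ju},\quad b_k=\sigma_k\rho_{kv},\quad b_l=\sigma_l\rho_{lv},\quad b=b_ib_jb_kb_l .$$
Then $\mu_{ik}=b_ib_k\rho$ and $\mu_{jl}=b_jb_l\rho$, so the left side of (C4) is $4b^2\rho^4$. By (4), applied to both triples, the right side is
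$$(b_jb_l\rho)\,(2b_ib_jb_k\rho\,t_u^{\pm1})\,(2b_ib_kb_l\rho\,t_v^{\mp1})=4b^2\rho^3\,(t_u/t_v)^{\pm1}. \tag{5}$$
So (C4) reads $\rho\le(t_u/t_v)^{\pm1}$. $\square$

## 4. Phylogenetic invariants

We use the equations (C1) through one identity.

**Lemma 9.** *Let $P$ satisfy (C1) and let $A|B$ be an edge split. For all functions $f,f'$ of $X_A$ and $g,g'$ of $X_B$,*
$$\operatorname{Cov}(f,g)\operatorname{Cov}(f',g')=\operatorname{Cov}(f,g')\operatorname{Cov}(f',g). \tag{6}$$

*Proof.* We may assume that the four functions have mean zero. The $3\times3$ matrix $\mathbb E\big[(1,f,f')^{\mathsf T}(1,g,g')\big]$ is the flattening multiplied by a matrix on each side, so it is singular. Its first row is $(1,0,0)$, so its determinant is the difference of the two sides of (6). $\square$

The first consequence is that moments of order above three need no attention.

**Lemma 10.** *Let $P$ and $Q$ satisfy (C1) and have the same means and the same central moments of orders two and three. If all the covariances are nonzero, then $P=Q$.*

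*Proof.* Let $I\subseteq[n]$ with $|I|\ge4$. The tree $T(I)$ has $|I|-2\ge2$ nodes of degree three. An edge on the path between two of them divides $I$ into sets $J$ and $K$, each with at least two elements. Choose $j\in J$ and $k\in K$. Applying (6) with $f=U_J$, $f'=U_j$, $g=U_K$, $g'=U_k$ gives, for both distributions,
$$\mu_I=\mu_J\mu_K+\frac{\mu_{J\cup\{k\}}\,\mu_{K\cup\{j\}}}{\mu_{jk}}. \tag{7}$$
Every moment on the right has order less than $|I|$. By induction all central moments of $P$ and $Q$ agree. $\square$

The second consequence is that the low-order moments have the form (3).

**Lemma 11.** *Let $n\ge3$ and let every inner node have degree three. If $P$ satisfies (C1) and all its covariances are positive, then some weighting represents $P$.*

*Proof.* No $X_i$ is constant, so we can let $t_i$ be its parameter. Write $r_I=\mathbb E\prod_{i\in I}Z_i=\mu_I/\prod_{i\in I}\sigma_i$. Given a leaf $i$ and an inner node $v$, choose $j,k$ with $m(i,j,k)=v$ and set
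$$a_{iv}=\sqrt{\frac{r_{ij}r_{ik}}{r_{jk}}},\qquad s_v=\frac{r_{ijk}}{\sqrt{r_{ij}r_{ik}r_{jk}}}. \tag{8}$$

The numbers $r_{ik},r_{jk},r_{ijk}$ are the covariances of $Z_k$ with $Z_i$, $Z_j$, $Z_iZ_j$. Replace $k$ by a leaf $k'$ in the same branch at $v$. By (6), applied to the edge joining that branch to $v$, all three numbers are multiplied by the same factor $r_{ik'}/r_{ik}>0$. This leaves (8) unchanged. Since $a_{iv}$ is symmetric in $j,k$, it depends only on $i$ and $v$. Since $s_v$ is symmetric in $i,j,k$, it depends only on $v$.

Let $t_v$ be the positive solution of $t_v-t_v^{-1}=s_v$. For leaves in different branches at $v$, (8) gives
$$r_{ij}=a_{iv}a_{jv},\qquad r_{ijk}=a_{iv}a_{jv}a_{kv}\,(t_v-t_v^{-1}). \tag{9}$$

It remains to write $a_{iv}$ as a path product. If $e$ joins a leaf $i$ to $v$, put $\rho_e=a_{iv}$. If $e$ joins two inner nodes $u,v$, take any leaf $i$ on the side of $u$ and any leaf $k$ on the side of $v$. By (9), $a_{iu}a_{ku}=r_{ik}=a_{iv}a_{kv}$, so
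$$\frac{a_{iv}}{a_{iu}}=\frac{a_{ku}}{a_{kv}} .$$
The left side does not involve $k$, and the right side does not involve $i$. The common value therefore depends only on $e$, and we call it $\rho_e$. Following the path from $i$ to $v$ now gives $a_{iv}=\rho_{iv}$. Any two leaves lie in different branches at some inner node, so (9) yields (3). $\square$

The last consequence is that a covariance can vanish only in the presence of a null edge.

**Lemma 12.** *If $P$ satisfies (C1) and (C2) and no edge is null, then all its covariances are nonzero.*

*Proof.* Write $i\sim j$ if $i=j$ or $\mu_{ij}\ne0$. If $i,j,k$ are distinct and $\mu_{ij}\mu_{ik}\neq0$, then (C2) gives $0<D_{ijk}\le\mu_{jk}^2$. So $\sim$ is an equivalence relation.

Each edge separates some correlated pair of leaves. Colour the edge with the class of that pair. The colour is well defined: if $i,i'\in A$ and $j,j'\in B$ satisfy $\mu_{ij}\mu_{i'j'}\ne0$, then $\mu_{ij'}\neq0$ by (6).

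All edges on the path between a correlated pair have the same colour. Hence each edge at an inner node shares its colour with another edge at that node. There are at most three such edges, so they all have the same colour. Since $T$ is connected, only one colour occurs. The edge at a leaf $i$ is coloured by the class of $i$, so there is only one class. $\square$

## 5. Proof of the main theorem

*Necessity.* Let $P$ be the leaf distribution of a Markov process. The two sides of an edge split are independent given the variable at one end of the edge. So the flattening is a sum of two matrices of rank at most one, which is (C1).

Conditions (C2)–(C4) together define a closed set, and $P$ depends continuously on the root distribution and the transition matrices. To prove these conditions we may therefore assume that all root and transition probabilities are positive and that no transition matrix has equal rows. Then no variable is constant and no edge correlation is zero. Relabelling states, working away from the root, makes all edge correlations positive. Lemma 7 now gives a weighting that represents $P$, and in which $\rho_{uv}$ is the correlation of $Y_u$ and $Y_v$. Every pair of nodes is feasible by Lemma 5, so Proposition 8 gives (C2)–(C4).

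For (C5), return to an arbitrary process and delete every edge whose two end variables are independent. The transition matrix of such an edge may be taken to have equal rows. The components of the remaining forest therefore carry independent Markov processes. Uncorrelated binary variables are independent, so each remaining edge has nonconstant end variables and a nonzero correlation. By Lemma 7, two leaves of $T$ in the same component are correlated. Hence no component contains leaves from both sides of a null split $A|B$, and $X_A$ is independent of $X_B$.

*Sufficiency.* Let $P$ satisfy (C1)–(C5). We use induction on $n$. For $n\le2$ every distribution lies in $\mathcal M_T$. Let $n\ge3$, and suppress the nodes of degree two.

Suppose first that some edge split $A|B$ is null. By (C5), $P$ is the product of its margins $P_A$ and $P_B$. The margin $P_A$ satisfies the five conditions on $T(A)$:

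- Its flattenings are obtained from those of $P$ by summing rows or columns, which gives (C1).
- Its inequalities (C2)–(C4) are among those for $P$.
- An edge of $T(A)$ that is null for $P_A$ is null for $P$, because $B$ lies on one side of it and is uncorrelated with $A$. This gives (C5).

The same holds for $P_B$. By induction the two margins come from Markov processes on the disjoint subtrees $T(A)$ and $T(B)$. Run these independently, and put constant variables at the remaining nodes. The result is a Markov process on $T$ with leaf distribution $P$.

Suppose now that no edge is null. By Lemma 12 all covariances are nonzero. Relabel leaves so that $\mu_{1i}>0$ for all $i\ne1$. Since $\mu_{1i}\mu_{1j}\mu_{ij}\ge0$, all covariances are then positive. Lemma 11 gives a weighting that represents $P$.

The edge at a leaf $i$ joins $i$ to a median $m(i,j,k)$. An inner edge joins $m(i,j,k)$ to $m(i,k,l)$, where $ij|kl$ has one leaf in each of the four branches around the edge. So by (C3), (C4) and Proposition 8, the two ends of every edge form a feasible pair.

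For each edge $e=uv$, Lemma 5 provides a joint law with parameters $t_u,t_v$ and correlation $\rho_e$. These laws have the same margin at every shared node. Take that margin at the root, and take their conditional distributions as transition matrices. This defines a Markov process with the given law on every edge. Let $Q\in\mathcal M_T$ be its leaf distribution.

By Lemma 7 the same weighting represents both $P$ and $Q$. They therefore have the same means and the same central moments of orders two and three. Both satisfy (C1), so $P=Q$ by Lemma 10. $\square$

## 6. Discussion

The proof gives the inequalities a metric meaning. If the edge $e$ has length $-\log\rho_e$, then (C3) and (C4) say that $v\mapsto\log t_v$ is a $1$-Lipschitz function on the tree. This need only be checked on edges. So when (C1) holds, $n\geq 3$ and the covariances are positive, membership is decided by one instance of (C3) for each leaf and one instance of (C4) for each inner edge. That makes $4n-6$ inequalities in all.

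The correction can also be expressed through the tree cumulants of [12, 14]. These are determined by $\mu_I=\sum_\pi\prod_{C\in\pi}\kappa_C$, where $\pi$ runs over the partitions of $I$ obtained by deleting edges of $T$. Consider the condition

**(K)** $\kappa_I=0$ whenever $I$ contains two uncorrelated leaves.

As we recall it, this is the additional condition in [13, Theorem 4.7], although we have not checked the wording there. Theorem 3 remains true with (K) in place of (C5). To see this, let $I$ meet both sides of an edge split $A|B$. The partitions with no block meeting both sides contribute exactly $\mu_{I\cap A}\mu_{I\cap B}$ to $\mu_I$. By induction on $|I|$, the vectors $X_A$ and $X_B$ are independent if and only if $\kappa_I=0$ for all such $I$ (compare [10]). Thus (K) implies (C5). Conversely, in the model two uncorrelated leaves are separated by one of the edges deleted in Section 5. The two sides of that edge are independent, so (K) holds.
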